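\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Long-run causal inference in a single world of connected units: an elasticity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trial follows $N$ connected individuals for $T$ rounds. The target is the mean outcome that a counterfactual intervention would produce after $\tau$ rounds, where $\tau$ may be much larger than $T$. Existing guarantees deteriorate exponentially in $\tau$, or require interactions too weak to sustain an epidemic. We determine when monotone binary contagion needs neither restriction.

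Suppose that the probability of infection is a smooth nondecreasing function of a weighted count of infected contacts, bounded away from $0$ and $1$. Let $e^*$ be its largest elasticity. If $e^*<1$, the target is no harder to estimate than this one-step probability, on every network, at every contact rate and at every horizon. In a one-parameter model the minimax error is then of order $(NT)^{-1/2}$. If $e^*>1$, the minimax error on the worst network is of order $\min(1,\sqrt{\tau/T})$ for $\log N\lesssim\tau\le N^{1/6}$. Enrolling more individuals then does not help, and no adaptive design can predict accurately beyond the duration of the trial.

The positive result rests on a contraction that holds conditionally on the realized epidemic, and on an exact path expansion. They bound the gradient of the target and its second order remainder uniformly over networks and horizons, in a nonparametric model that also covers all monotone submodular responses. We deduce an invariance principle for a one-step estimator under adaptive designs, with no mixing condition, and stopping rules for choosing the best long-run strategy.
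\end{abstract}

\section{Introduction}

An experimenter follows $N$ individuals over $T$ rounds and may adapt their treatments to everything seen so far. She wants the expected average outcome after $\tau$ rounds of some other intervention. Because individuals affect one another, the whole trial is one dependent observation. \citet{bibaut2021} made this problem tractable by assuming that everybody responds to the past through a common conditional distribution $q_0$. They proposed that $NT$ then plays the role of a sample size.

The trial does contain $NT$ draws from $q_0$. However, an error in $q_0$ is committed at every node of the counterfactual world, and it propagates. With at most $N_0$ contacts per individual, \citet[section 4.1]{bibaut2021} bound the canonical gradient by a multiple of $\tau N_0^\tau$. For ten contacts and a month of daily rounds, no sample size offsets this factor. We ask when such amplification really takes place.

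\paragraph{First motivating example.} A city tries out testing schedules for a few weeks, against an endemic infection that confers no immunity. It wants the prevalence that each schedule would produce after a year. One case can lead to many others, so the interactions are strong.

\paragraph{Second motivating example.} A platform runs a short experiment on a feature that users tend to adopt only once several of their friends have done so. It wants the long-run rate of adoption.

\medskip

These examples lie on opposite sides of a threshold. What matters is the number of earlier cases that were \emph{necessary} for a given case. An ordinary infection has at most one necessary infector, however many people it goes on to infect. An adoption that needs reinforcement can have several. We show that errors in $q_0$ are amplified according to this backward count.

\subsection{Existing work}

\paragraph{Causal inference in a single network.} Semiparametric inference from one network was developed by \citet{vdl2014} and \citet{ogburn2024}, and extended to adaptive trials by \citet{bibaut2021}. The invariance principle of the last article keeps $N$ fixed, assumes that the data are mixing, and assumes that the second order remainder is negligible. More recently, \citet{liliu2026} obtain longitudinal inference when outcomes depend on a local exposure history. \citet{nar2026} bound the finite-horizon regret of learned dynamic policies, up to a state abstraction error.

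\paragraph{Long-run effects under interference.} The horizon-free guarantees that we know of assume weak interactions. \citet{liwager2022} require that the largest effects of an individual's own state and of its neighbors' states sum to less than one. \citet{paschalidis2026} impose a similar Dobrushin condition to pass from parameter error to counterfactual error. Such conditions exclude infections that can sustain themselves. In \citet{jia2025}, states mix rapidly and respond to the neighbors' treatments, but not to the neighbors' states.

\paragraph{Contagion processes.} For deterministic models, it is classical that concave or sublinear incidence rules out bistability \citep{kras1964,korobeinikov2005}, and that reinforcement can create it \citep{dodds2004}. For stochastic networks, additive systems with spontaneous infection are exponentially ergodic, by duality \citep{griffeath1979}. \citet{gluchowski2026} prove ergodicity for spin systems under a different sign condition on the rates. Concave responses are known to preserve submodularity \citep{mossel2010} and to allow one-sided comparison with a mean-field model \citep{mcvinish2022}. For cascades, \citet{wang2017} give sensitivity bounds that depend on the size of the network, and \citet{sadeh2019} give variance bounds that are linear in the number of steps. Our condition requires neither additivity nor concavity.

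\subsection{Contributions and comparison with past work}

Our main result, theorem \ref{thm:threshold}, is a necessary and sufficient condition. For a monotone response to a scalar exposure, $NT$ is the effective sample size uniformly over networks and horizons if and only if the largest elasticity of the response is below one. The theorem also gives the order of the minimax error at and above the threshold. The lower bounds use only the complete graph. Thus a response that is uniformly stable in well-mixed populations is stable on every weighted, directed and time-varying network.

The sufficiency comes from nonparametric structural results, which allow vector-valued exposures. They replace the factor $\tau N_0^\tau$ by $1+\kappa+\dots+\kappa^{\tau-1}$, where $\kappa$ bounds the backward count described above. Theorem \ref{thm:stability} controls the target to first order and theorem \ref{thm:remainder} controls the remainder. The degrees and the size of the network appear in neither bound.

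We then construct an estimator with a Brownian limit as $NT\to\infty$. The number of rounds may stay bounded, the horizon may grow at any rate, and the design need not converge. We also give finite-sample guarantees for selecting the best strategy and inferring its value.

Our model is narrower than that of \citet{bibaut2021}. Outcomes are binary and responses are monotone, which leaves out acquired immunity. Counterfactual rules that react freely to outcomes are covered only by proposition \ref{prop:feedback}. Dobrushin conditions do not require monotonicity, so they and our condition are not nested.

\subsection{Paper organization}

Section \ref{sec:formulation} sets up the problem. Section \ref{sec:structure} contains the structural results and section \ref{sec:threshold} the threshold. Section \ref{sec:estimator} analyzes the estimator, and section \ref{sec:stopping} treats stopping rules and optimal strategies. Proofs are in the appendices.

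\section{Problem formulation}\label{sec:formulation}

\subsection{Observed data}

Individual $i\in[N]$ has an initial state $Y(0,i)\in\{0,1\}$ and outcomes $Y(t,i)\in\{0,1\}$, $t\in[T]$. We call state $1$ infected, and write $\bar Y(t):=N^{-1}\sum_iY(t,i)$. Before the outcomes of round $t$, we observe treatments and covariates $Z(t,i)\in\mathcal Z$ and contact weights $B(t,i;u,j)\in[0,\infty)^m$. The \emph{exposure} and the \emph{context} of $(t,i)$ are
\[
S(t,i):=\sum_{0\le u<t}\sum_{j=1}^NB(t,i;u,j)Y(u,j),\qquad C(t,i):=(Z(t,i),S(t,i)).
\]
The weights are such that, whatever the states, the exposure lies in a given set $\mathcal S\subset[0,\infty)^m$. Let $\mathcal C:=\mathcal Z\times\mathcal S$. A coordinate of the exposure can be one's own previous state, the state of one contact, or a weighted count over any number of contacts. Let $\mathcal F_t$ be generated by everything observed before the outcomes of round $t$.

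\begin{assumption}[Homogeneity]\label{as:hom}
Given $\mathcal F_t$, the outcomes $Y(t,1),\dots,Y(t,N)$ are independent Bernoulli variables with means $q_0(C(t,i))$, for one function $q_0:\mathcal C\to[0,1]$.
\end{assumption}

This is the model of \citet{bibaut2021} for binary outcomes, and it is in force throughout. A \emph{design} is any rule, not involving $q_0$, for generating the initial states and then the treatments, covariates and weights from the past. A \emph{response} is any measurable function $q:\mathcal C\to[0,1]$.

\subsection{Causal model and target parameter}

A \emph{scenario} $g^*$ consists of a horizon $\tau$ and an arbitrary joint law for counterfactual initial states, treatments, covariates and weights $(Y^*(0),Z^*,B^*)$. Given a response $q$ and independent uniform variables $U(t,i)$ on $(0,1]$, independent of $(Y^*(0),Z^*,B^*)$, set
\begin{equation}\label{eq:sem}
Y^*(t,i):=\Ind\{U(t,i)\le q(C^*(t,i))\},\qquad \Psi(q):=E\,\bar Y^*(\tau).
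\end{equation}
The target $\Psi(q_0)$ is the usual G-computation formula. It depends on the structural equations only through $q_0$, so the use of uniform variables is not a cross-world assumption.

Scenarios can express some reactive interventions. Suppose that people who test positive are kept from transmitting for one round. Testing $j$ then amounts to setting the weights that multiply the state of $j$ to zero for that round. The testing schedule may depend on the network and on covariates, and may obey any budget.

\subsection{Conditions on the response}

Vectors are ordered coordinatewise, and $|\cdot|$ is the $\ell_1$ norm.

\begin{assumption}[Contagion of index $\kappa$]\label{as:kappa}
There are functions $a_r(z,s,s')\ge0$, defined for $s'\le s$ in $\mathcal S$, with finite suprema $\bar a_r(z,s):=\sup_{s'\le s}a_r(z,s,s')$, such that
\[
q(z,s)-q(z,s')=\sum_{r=1}^ma_r(z,s,s')(s_r-s_r'),\qquad \sum_{r=1}^ms_r\bar a_r(z,s)\le\kappa\,q(z,s).
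\]
\end{assumption}

In particular, $q$ is nondecreasing in $s$. The ratio $1-q(z,s')/q(z,s)$ is the probability of necessity \citep{pearl1999} of the exposure $s-s'$. Hence $\kappa$ bounds the expected number of contacts without each of which a given infection would not have occurred. For $\kappa=1$ the condition is a form of fractional subadditivity \citep{feige2009}. We write
\[
H_t:=\sum_{r=0}^{t-1}\kappa^r,\qquad H:=H_\tau .
\]
If $\kappa<1$, then $H\le1/(1-\kappa)$ at every horizon.

For $h:\mathcal C\to\mathbb R$, let $\|h\|_\Lip:=\|h\|_\infty+\sup_{z,s\ne s'}|h(z,s)-h(z,s')|/|s-s'|$. The next assumption is needed only for second order results.

\begin{assumption}[Regularity]\label{as:reg}
For constants $\epsilon\in(0,1/2]$ and $L,R\ge1$, we have $\epsilon\le q\le1-\epsilon$, $\|q\|_\Lip\le L$, $|s|\le R$ on $\mathcal S$, and $|a_r(z,s,s')-a_r(z,s,s'')|\le L|s'-s''|$.
\end{assumption}

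The constants $L$ and $R$ need not be small. Note that $R$ bounds the total weight of an individual's contacts, and not their number.

\subsection{Responses covered by these conditions}

\paragraph{Example 1: diminishing returns.} Let $\mathcal S$ be a box containing $0$. Suppose that $q$ is twice continuously differentiable in $s$, with nonnegative first and nonpositive second partial derivatives. Take $a_r:=\int_0^1\partial_rq(z,s'+\lambda(s-s'))\,d\lambda$. This is largest at $s'=0$, so $\sum_rs_r\bar a_r=q(z,s)-q(z,0)$. Thus $\kappa$ can be taken to be the largest fraction of the risk that is attributable to contacts. The value $\kappa=1$ always works, and $\kappa=1-\epsilon$ works if $q\ge\epsilon$. By multilinear extension, this covers every monotone submodular function of the states of $m$ contacts. It also covers the standard response $1-(1-\epsilon)e^{-s}$, at any transmission rate.

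\paragraph{Example 2: elasticity at most one.} Let $m=1$, let $\mathcal S$ be an interval containing $0$, and let $q\ge\epsilon$ be nondecreasing and continuously differentiable in $s$. Suppose that its \emph{elasticity} $s\,\partial_sq/q$ is at most $\bar e\in(0,1]$. Then $q(z,\lambda s)\ge\max(\lambda^{\bar e},\epsilon)\,q(z,s)$ for $\lambda\in[0,1]$. With $a_1$ the divided difference of $q$,
\[
\frac{s\,a_1(z,s,\lambda s)}{q(z,s)}\le\min\left\{\frac{1-\lambda^{\bar e}}{1-\lambda},\frac{1-\epsilon}{1-\lambda}\right\}.
\]
The first fraction is nonincreasing in $\lambda$, the second is increasing, and they meet at $\lambda=\epsilon^{1/\bar e}$. So assumption \ref{as:kappa} holds with
\begin{equation}\label{eq:kappa}
\kappa=\frac{1-\epsilon}{1-\epsilon^{1/\bar e}},
\end{equation}
which is less than $1$ if $\bar e<1$ and equals $1$ if $\bar e=1$.

\paragraph{Example 3: infections that persist.} Let $y$ be one's own previous state, and let $q(y,s)=\rho y+(1-\rho y)F(s)$. Here $\rho\in[0,1]$, and $F$ is as in example 2 with index $\kappa_F<1$. Both may depend on $z$. Then
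\[
q(y,s)-q(y',s')=\rho(1-F(s))(y-y')+(1-\rho y')(F(s)-F(s')).
\]
The sum in assumption \ref{as:kappa} is at most $\rho y(1-F)+\kappa_FF=q-(1-\kappa_F)F$. So we may take $\kappa=1-(1-\kappa_F)\epsilon<1$.

\medskip

In these examples, assumption \ref{as:reg} holds if $\mathcal S$ is bounded, $q$ is bounded away from $0$ and $1$, and its first two derivatives in the exposure are bounded.

\section{Structural properties of the target parameter}\label{sec:structure}

\subsection{Stability}

\begin{theorem}[Stability on every network]\label{thm:stability}
Let $q$ satisfy assumption \ref{as:kappa}. The following hold for every scenario and every response $q'$, monotone or not.
\begin{enumerate}
\item[(a)] If $e^{-\delta}q\le q'\le e^{\delta}q$ for some $\delta\ge0$, then $e^{-H\delta}\Psi(q)\le\Psi(q')\le e^{H\delta}\Psi(q)$.
\item[(b)] If $q\ge\epsilon$, then $|\Psi(q')-\Psi(q)|\le(H/\epsilon)\|q'-q\|_\infty$.
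\item[(c)] Suppose that exposures involve only the preceding round. Then changing the initial states in \eqref{eq:sem} changes $Y^*(t,i)$ with probability at most $2\kappa^t$.
\end{enumerate}
\end{theorem}

Part (a) needs no background risk of infection. In example 1 it says that relative errors always grow at most linearly in $\tau$.

For part (c), suppose that $\kappa<1$ and that $(Z^*(t),B^*(t))$ is drawn afresh from a fixed law in each round. The counterfactual Markov chain then mixes in $O(\log N)$ rounds on every network, and its stationary prevalence is within $2\kappa^\tau$ of $\Psi(q)$. Results that are uniform in $\tau$ therefore apply to the stationary prevalence.

\subsection{Boundedness of the canonical gradient}

Let $\Delta(t,i)$ be the difference between the values of $\bar Y^*(\tau)$ obtained by forcing $Y^*(t,i)$ to $1$ and to $0$ in \eqref{eq:sem}. Define a measure on $\mathcal C$ by
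\[
\mu_q(A):=\sum_{t=1}^\tau\sum_{i=1}^NE\big[\Ind\{C^*(t,i)\in A\}\Delta(t,i)\big].
\]

\begin{proposition}\label{prop:gradient}
If $q$ and $q+h$ are responses, the derivative of $\lambda\mapsto\Psi(q+\lambda h)$ at $0$ is $\int h\,d\mu_q$. If $q\ge\epsilon$ satisfies assumption \ref{as:kappa}, then $\mu_q$ is nonnegative and $1\le\mu_q(\mathcal C)\le H/\epsilon$.
\end{proposition}

The first claim is a version of the formula of \citet{russo1981}. Let $\nu$ be the average law of the $NT$ observed contexts. When $d\mu_q/d\nu$ exists and is square integrable, the canonical gradient of \citet{bibaut2021} is the average over the observed nodes of
\begin{equation}\label{eq:eif}
\bar D(q)(c,y)=\frac{d\mu_q}{d\nu}(c)\,(y-q(c)).
\end{equation}
If there are finitely many contexts, each with $\nu$-probability at least $\lambda$, we obtain $\|\bar D(q)\|_\infty\le H/(\epsilon\lambda)$.

\subsection{First order expansion}

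\begin{theorem}[Second order remainder]\label{thm:remainder}
Let $q$ satisfy assumptions \ref{as:kappa} and \ref{as:reg}. There is a constant $K$, depending only on $(\epsilon,L,R)$, such that for every scenario and every response $q'$,
\[
\Big|\Psi(q')-\Psi(q)-\int(q'-q)\,d\mu_q\Big|\le KH^3\,\|q'-q\|_\infty\|q'-q\|_\Lip .
\]
\end{theorem}

The remainder in theorem 2 of \citet{bibaut2021} expands into a sum over pairs of counterfactual nodes. We instead expand over backward chains of infection, whose total weight decays geometrically with their length when $\kappa<1$.

\section{The elasticity threshold}\label{sec:threshold}

In this section $m=1$ and $\mathcal S=[0,\infty)$, so that all nonnegative contact weights are allowed. Fix a response $q_0$ with values in $[\epsilon,1-\epsilon]$ that is nondecreasing and twice continuously differentiable in $s$. Let
\[
e(z,s):=\frac{s\,\partial_sq_0(z,s)}{q_0(z,s)},\qquad e^*:=\sup_{z,s}e(z,s).
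\]
To isolate the cost of extrapolation, suppose that the response is known up to a shift $\theta$. Define
\[
\mathcal R(N,T,\tau):=\sup_{g^*}\ \inf_{\text{design},\,\widehat\Psi}\ \sup_{0\le\theta\le\epsilon/2}E_{q_0+\theta}\big|\widehat\Psi-\Psi(q_0+\theta)\big|.
\]
The first supremum is over scenarios with $N$ individuals and horizon $\tau$. The infimum is over all adaptive trials with $N$ individuals and $T$ rounds, and over all estimators. The design may depend on the scenario and may even choose the contacts.

\begin{theorem}[Minimax error of long-run prediction]\label{thm:threshold}
The quantity $\sqrt{NT}\,\mathcal R(N,T,\tau)$ is bounded over all $(N,T,\tau)$ if and only if $e^*<1$. More precisely, the following hold for all $T\ge1$, with $N_1$, $K_1$ and the implied constants depending only on $q_0$ and $\epsilon$.
\begin{enumerate}
\item[(a)] If $e^*<1$, then $\mathcal R\asymp(NT)^{-1/2}$ for all $N$ and $\tau$.
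\item[(b)] If $e^*=1$ and this supremum is attained, then $\mathcal R\asymp\tau(NT)^{-1/2}$ for $N\ge N_1$ and $\tau\le N^{1/6}$.
\item[(c)] If $e^*>1$, then $\mathcal R\asymp\min(1,\sqrt{\tau/T})$ for $N\ge N_1$ and $K_1\log N\le\tau\le N^{1/6}$.
\end{enumerate}
The upper bounds hold for all $(N,T,\tau)$ and under every design.
\end{theorem}

The effective sample sizes in the three regimes are $NT$, $NT/\tau^2$ and $T/\tau$. The last is what one gets by running the scenario $T/\tau$ times and treating each population average as one observation.

The shift model is not what drives the conclusion. The lower bounds carry over to every model that contains it. In case (a), theorem \ref{thm:stability} turns any estimator of the response into an estimator of $\Psi$ whose error is at most a constant times its supremum norm error.

\begin{remark}[Logistic response]
Let $q_0(s)=c/(1+\exp(-b-s))$ with $0<c<1$. Its elasticity is $s/(1+\exp(b+s))$, and $(s-1)\exp(-s)$ has maximum $\exp(-2)$. The three regimes are therefore $b>-2$, $b=-2$ and $b<-2$. For $-2<b<0$ the response is convex near $0$, and it is nevertheless stable on every network at every interaction strength.
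\end{remark}

\section{Construction and analysis of the estimator}\label{sec:estimator}

We return to the nonparametric model. Fix $\kappa<1$ and $(\epsilon,L,R)$, and let $\mathcal Q$ be the set of responses that satisfy assumptions \ref{as:kappa} and \ref{as:reg}. A burn-in period, which precedes round $1$, supplies a pilot estimator $\widehat q\in\mathcal Q$. Let $\widehat v:=\widehat q(1-\widehat q)$.

Let $\phi:\mathcal C\to\mathbb R^J$ be a vector of bounded basis functions whose span contains the constants. Set $\phi^*:=\int\phi\,d\mu_{\widehat q}$. This integral, like $\Psi(\widehat q)$, can be computed by simulation. For each round, define
\[
G_t:=\sum_{i=1}^N\frac{\phi\phi^\top}{\widehat v}(C(t,i)),\qquad
\omega(t,i):=\phi^{*\top}G_t^{-1}\frac{\phi}{\widehat v}(C(t,i)),\qquad
\widehat\sigma_t^2:=\phi^{*\top}G_t^{-1}\phi^* .
\]
The weights $\omega$ play the role of the density ratio in \eqref{eq:eif}. They are computed from the realized contexts, so the law $\nu$ is never needed. The one-step estimator from round $t$ and the running estimator are
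\[
\widehat\psi_t:=\Psi(\widehat q)-\int\widehat q\,d\mu_{\widehat q}+\sum_{i=1}^N\omega(t,i)Y(t,i),\qquad
\widehat\Psi_t:=\frac1{\Gamma_t}\sum_{u=1}^t\frac{\widehat\psi_u}{\widehat\sigma_u},
\]
where $\Gamma_t:=\sum_{u\le t}\widehat\sigma_u^{-1}$. Standardizing each round is an idea of \citet{luedtke2016} and \citet{zhang2020}. For studentized series estimators of functionals, see \citet{chen2015}.

Consider any sequence of problems with $NT\to\infty$. The networks, design, scenario, horizon, basis and $q_0$ may all change along the sequence.

\begin{assumption}[Nuisance rates]\label{as:rates}
We have $\|\widehat q-q_0\|_\infty\|\widehat q-q_0\|_\Lip=o_P((NT)^{-1/2})$ and $\inf_\vartheta\|q_0-\vartheta^\top\phi\|_\infty=o((NT)^{-1/2})$.
\end{assumption}

\begin{assumption}[Leverage]\label{as:lev}
With probability tending to one, $G_1,\dots,G_T$ are invertible. Moreover $\max_{t,i}(\phi^\top G_t^{-1}\phi/\widehat v)(C(t,i))=o_P(T)$.
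\end{assumption}

Assumption \ref{as:lev} concerns only observed quantities. Its second part is automatic if $T\to\infty$, because leverages are at most one. If $\mathcal S$ is a fixed finite set, the first part of assumption \ref{as:rates} asks for supremum norm error $o_P((NT)^{-1/4})$.

\begin{theorem}[Invariance principle, uniformly in the horizon]\label{thm:wip}
Under assumptions \ref{as:rates} and \ref{as:lev}, there are processes $\mathbb M$ that converge weakly in $\mathbb D([0,1])$ to a standard Wiener process $W$, such that
\[
\max_{t\le T}\Big|\frac{\Gamma_t}{\sqrt T}\big(\widehat\Psi_t-\Psi(q_0)\big)-\mathbb M(t/T)\Big|=o_P(1).
\]
In particular, $\Gamma_T(\widehat\Psi_T-\Psi(q_0))/\sqrt T$ is asymptotically standard normal.
\end{theorem}

\begin{remark}[Size of the standard error]
If $\phi^\top\phi\le1$ and $G_t\succeq\lambda NI$ for all $t$, proposition \ref{prop:gradient} bounds the standard error $\sqrt T/\Gamma_T$ by $1/(\epsilon(1-\kappa)\sqrt{\lambda NT})$, whatever the scenario. If instead $G_t\succeq\lambda N\int\phi\phi^\top\widehat v^{-1}d\nu$ for all $t$, the Cauchy--Schwarz inequality bounds its square by
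\[
\frac1{\lambda NT}\int\Big(\frac{d\mu_{\widehat q}}{d\nu}\Big)^2\widehat v\,d\nu .
\]
At $\lambda=1$ this is the variance formula of the canonical gradient \eqref{eq:eif}, evaluated at the pilot.
\end{remark}

\section{Adaptive stopping rules and optimal strategies}\label{sec:stopping}

\subsection{Stopping rules}

Let $c_\alpha$ be the $1-\alpha$ quantile of $\sup_{[0,1]}|W|$. By theorem \ref{thm:wip} and the continuous mapping theorem, the intervals $\widehat\Psi_t\pm c_\alpha\sqrt T/\Gamma_t$, $t\le T$, have asymptotic joint coverage at least $1-\alpha$. They can be monitored after every round.

When $\mathcal C$ is finite, we can give a finite-sample guarantee for all scenarios at once. Let $n_t(c)$ be the number of visits to context $c$ up to round $t$, and let $\widehat q_t(c)$ be the mean outcome over these visits. Set
\[
r_t:=\max_{c\in\mathcal C}\sqrt{\frac{\log\{2|\mathcal C|\,n_t(c)(n_t(c)+1)/\alpha\}}{2n_t(c)}},
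\]
with $r_t=\infty$ while some context is unvisited.

\begin{theorem}[Simultaneous confidence sequence]\label{thm:cs}
Let $\mathcal C$ be finite, and let $q_0\ge\epsilon$ satisfy assumption \ref{as:kappa} with $\kappa<1$. Under any design, with probability at least $1-\alpha$,
\[
|\Psi(\widehat q_t)-\Psi(q_0)|\le\ell_t:=\frac{r_t}{\epsilon(1-\kappa)}\qquad\text{for all }t\ge1\text{ and all scenarios.}
\]
\end{theorem}

Take any family of scenarios, for instance all testing schedules within a budget. On the same event, the smallest plug-in value is within $\ell_t$ of the optimal value, and a scenario that attains it has regret at most $2\ell_t$.

To identify the best of finitely many arms, stop when one plug-in value beats all the others by more than $2\ell_t$. The chosen arm is then the best, and the rule has stopped once $4\ell_t$ is below the gap between the two best arms. Suppose that every context receives a fixed fraction of the individuals in each round. Up to logarithms, the rule then takes $O(1+1/(N\,\mathrm{gap}^2))$ rounds, whatever the horizon and the number of arms.

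\subsection{Strategies with feedback}

Feedback can create instability even without contagion. Suppose that everybody is given an effective treatment in round $2$ if $\bar Y^*(1)$ exceeds a trigger. When the trigger equals the untreated risk, the derivative of the mean outcome in that risk has order $\sqrt N$. So theorem \ref{thm:stability} cannot extend to all feedback rules. A weaker guarantee does hold for the optimal rule, and it needs only monotonicity.

Fix initial states and a horizon. A \emph{feedback strategy} chooses $(Z^*(t),B^*(t))$ from a finite menu, as a randomized function of all earlier outcomes and choices. Its sequence of choices must lie in a given nonempty set, which can encode budgets. Its loss is $\bar Y^*(\tau)$ plus a known cost of its choices. Let $V(q)$ be the infimum of the expected loss, with $q$ truncated to $[0,1]$.

\begin{proposition}[Optimal value under feedback]\label{prop:feedback}
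Let $\mathcal C$ be finite and let $q_0$ be nondecreasing in $s$. With probability at least $1-\alpha$, for all $t$, the interval $[V(\widehat q_t-r_t),V(\widehat q_t+r_t)]$ contains $V(q_0)$ and has length at most $\Omega(q_0,r_t)$, where $\Omega(q,r):=V(q+2r)-V(q-2r)$. For all $r,A>0$, the set of shifts $\theta$ with $\Omega(q_0+\theta,r)>Ar$ has Lebesgue measure at most $4/A$.
\end{proposition}

Thus, for any one network and horizon, the interval has length of order $r_t$ outside a small set of parameter values, even above the threshold.

\appendix

\section{Proofs of the structural results}

\subsection{Notation and monotone comparison}

We condition on $(Y^*(0),Z^*,B^*)$. The resulting bounds can be averaged afterwards. A \emph{node} is a pair $v=(t,i)$ with $0\le t\le\tau$, and $t(v):=t$. A \emph{configuration} $x$ assigns a binary value to each node. The exposure of $v$ is $s_v(x)=\sum_jb_{vj}x_j$, where $j$ runs over the nodes of earlier rounds. For a function $f$ on $\mathcal C$, write $f_v(x):=f(z_v,s_v(x))$.

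Let $X$ and $X'$ be the configurations generated by \eqref{eq:sem} from $q$ and $q'$, with the same uniforms. For a set $\gamma$ of non-initial nodes, let $X^\gamma$ and $X'^\gamma$ be generated in the same way, except that the nodes of $\gamma$ are forced to $0$. Induction over rounds gives two facts.
\begin{itemize}
\item If $q'\le q$ and at least one of them is nondecreasing, then $X'^\gamma\le X^\gamma$. In particular $\Psi(q')\le\Psi(q)$.
\item If $q$ is nondecreasing, then $X^\gamma\le X$.
\end{itemize}

Let $q$ satisfy assumption \ref{as:kappa}. For $y\le x$ with $q_v(x)>0$, define
\[
d_{vj}(x,y):=\frac{x_j\,b_{vj}^\top a(z_v,s_v(x),s_v(y))}{q_v(x)},\qquad
w_{vj}(x):=\frac{x_j\,b_{vj}^\top\bar a(z_v,s_v(x))}{q_v(x)}.
\]
Then $0\le d_{vj}(x,y)\le w_{vj}(x)$. Since $x_j-y_j=x_j(1-y_j)$,
\begin{equation}\label{eq:secant}
1-\frac{q_v(y)}{q_v(x)}=\sum_jd_{vj}(x,y)(1-y_j).
\end{equation}
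Consequently,
\begin{equation}\label{eq:weak}
1-\frac{q_v(y)}{q_v(x)}\le\sum_jw_{vj}(x)(x_j-y_j),\qquad\sum_jw_{vj}(x)\le\kappa .
\end{equation}

\subsection{Contraction given the realized epidemic}

\begin{lemma}\label{lem:contraction}
Let $q$ be nondecreasing and satisfy \eqref{eq:weak} for some nonnegative weights on earlier nodes. Let $q'$ be a response with $(1-\delta)q\le q'\le q$, where $\delta\ge0$. Then, for every $\gamma$ and $v$,
\[
E[X^\gamma_v-X'^\gamma_v\mid X,X^\gamma]\le\delta H_{t(v)}X^\gamma_v .
\]
\end{lemma}

\begin{proof}
Condition on an event $\{X=x,\ X^\gamma=y\}$ of positive probability, so that $y\le x$. This event says that $\Ind\{U_v\le q_v(x)\}=x_v$ for every non-initial $v$, and that $\Ind\{U_v\le q_v(y)\}=y_v$ for every non-initial $v\notin\gamma$. It is a product of intervals. Hence the uniforms remain independent. If $y_v=1$, then $x_v=1$ and $q_v(y)\le q_v(x)$, so $U_v$ is uniform on $(0,q_v(y)]$.

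Let $\eta_v$ be the conditional mean of $y_v-X'^\gamma_v$. It vanishes if $y_v=0$ or $t(v)=0$. Otherwise, note that $q_v'(X'^\gamma)$ depends only on uniforms of earlier rounds, and that
\[
(1-\delta)q_v(X'^\gamma)\le q_v'(X'^\gamma)\le q_v(X'^\gamma)\le q_v(y).
\]
With all expectations conditional, \eqref{eq:weak} gives
\[
\eta_v=E\Big[1-\frac{q'_v(X'^\gamma)}{q_v(y)}\Big]\le\delta+E\Big[1-\frac{q_v(X'^\gamma)}{q_v(y)}\Big]\le\delta+\sum_jw_{vj}(y)\,\eta_j .
\]
The conditioning is what makes the weights $w_{vj}(y)$ constants here. Induction over rounds yields $\eta_v\le\delta+\kappa\delta H_{t(v)-1}=\delta H_{t(v)}$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:stability}]
For $c>0$, let $q^{[c]}:=\min(1,cq)$. For $y\le x$ we have $q^{[c]}_v(y)/q^{[c]}_v(x)\ge q_v(y)/q_v(x)$. So $q^{[c]}$ satisfies \eqref{eq:weak} with the same weights. If $(1-\eta)c\le c'\le c$, then $(1-\eta)q^{[c]}\le q^{[c']}\le q^{[c]}$. Lemma \ref{lem:contraction} with $\gamma=\emptyset$ gives
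\begin{equation}\label{eq:thin}
\Psi(q^{[c']})\ge(1-H\eta)\Psi(q^{[c]}).
\end{equation}

(a) Apply \eqref{eq:thin} $n$ times with $c'/c=e^{-\delta/n}$ and $\eta=\delta/n$, and let $n\to\infty$. This gives $\Psi(q^{[ce^{-\delta}]})\ge e^{-H\delta}\Psi(q^{[c]})$. Take $c=1$ and $c=e^\delta$, and use monotone comparison with $q^{[e^{-\delta}]}\le q'\le q^{[e^\delta]}$.

(b) Let $\delta:=\|q'-q\|_\infty/\epsilon$. We may assume $\delta<1$, since $H\ge1$. Then $q^{[1-\delta]}\le q'\le q^{[1+\delta]}$. By \eqref{eq:thin} with $\eta=\delta$, both $\Psi(q^{[1-\delta]})$ and $\Psi(q^{[1+\delta]})$ are within $H\delta$ of $\Psi(q)$.

(c) Let $X$ start with everybody infected, and let $X'$ start from any initial states, with $q'=q$. The recursion in the proof of lemma \ref{lem:contraction} holds with $\delta=0$ and $\gamma=\emptyset$, except that now $\eta_v\le1$ at round $0$. It gives $\eta_v\le\kappa^{t(v)}$. Compare each of the two initial conditions with $X$.
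\end{proof}

\begin{proof}[Proof of proposition \ref{prop:gradient}]
The probability of a configuration is a product of factors $q_v(x)^{x_v}(1-q_v(x))^{1-x_v}$. So $\lambda\mapsto\Psi(q+\lambda h)$ is a polynomial. Differentiating the factor of $v$ replaces it by $(2x_v-1)h_v(x)$, which contributes $E[h_v(X)\Delta(v)]$. This proves the formula.

If $q$ is nondecreasing, then $\Delta(v)\ge0$. Also $\Delta(v)=1/N$ when $t(v)=\tau$, so $\mu_q(\mathcal C)\ge1$. Finally, by \eqref{eq:thin},
\[
\epsilon\,\mu_q(\mathcal C)\le\int q\,d\mu_q=\lim_{\eta\downarrow0}\frac{\Psi(q)-\Psi((1-\eta)q)}{\eta}\le H.\qedhere
\]
\end{proof}

\subsection{An exact path expansion}

Fix a node $k$ of round $\tau$. A \emph{path} is a sequence $\gamma=(v_0,\dots,v_\ell)$ with $v_0=k$ and $t(v_0)>\dots>t(v_\ell)\ge1$. We also regard it as a set of nodes. For $y\le x$, put
\[
\Pi_\gamma(x,y):=x_k\prod_{n=1}^\ell d_{v_{n-1}v_n}(x,y).
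\]
The next identity is a nonlinear analogue of the path rule of \citet{wright1934}.

\begin{lemma}\label{lem:path}
Let $q\ge\epsilon$ satisfy assumption \ref{as:kappa}, let $q'\le q$ be a response, and let $h:=q-q'$. Then
\[
E[X_k-X'_k\mid X]=\sum_\gamma E\Big[\Pi_\gamma(X,X'^\gamma)\,\frac{h_{v_\ell}(X'^\gamma)}{q_{v_\ell}(X)}\ \Big|\ X\Big].
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be a path with last node $v$, and let $\gamma^-:=\gamma\setminus\{v\}$. Define
\[
I(\gamma):=E\big[\Pi_\gamma(X,X'^{\gamma^-})(1-X'^{\gamma^-}_v)\mid X\big].
\]
For the path $(k)$, this is the left side of the lemma.

The factor $\Pi_\gamma(X,\cdot)$ vanishes unless $X_v=1$. Given $X$ with $X_v=1$, the variable $U_v$ is uniform on $(0,q_v(X)]$ and independent of the other uniforms. The configurations $X'^{\gamma^-}$ and $X'^\gamma$ agree before round $t(v)$. Therefore
\[
\{X'^{\gamma^-}_v=0\}=\{U_v>q'_v(X'^\gamma)\},
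\]
and on this event they agree everywhere. The configuration $X'^\gamma$ does not involve $U_v$, and $q'_v(X'^\gamma)\le q_v(X)$. Integrating out $U_v$ gives
\[
I(\gamma)=E\Big[\Pi_\gamma(X,X'^\gamma)\Big(1-\frac{q'_v(X'^\gamma)}{q_v(X)}\Big)\ \Big|\ X\Big].
\]
Substitute $q'=q-h$ and use \eqref{eq:secant}:
\[
I(\gamma)=E\Big[\Pi_\gamma(X,X'^\gamma)\frac{h_v(X'^\gamma)}{q_v(X)}\ \Big|\ X\Big]+\sum_{j:\,1\le t(j)<t(v)}I((\gamma,j)).
\]
Initial nodes do not contribute, because $X_j(1-X'^\gamma_j)=0$ for them. Iterating from the path $(k)$ proves the lemma, since paths have at most $\tau$ nodes.
\end{proof}

\subsection{Proof of theorem \ref{thm:remainder}}

\paragraph{A one-sided expansion.} Suppose first that $q'=q-h\le q$. Define
\[
\Lambda_q(h):=\frac1N\sum_{k:\,t(k)=\tau}\ \sum_\gamma E\Big[\Pi_\gamma(X,X^\gamma)\frac{h_{v_\ell}(X^\gamma)}{q_{v_\ell}(X)}\Big].
\]
This is linear in $h$. It differs from the expression for $\Psi(q)-\Psi(q')$ given by lemma \ref{lem:path} only in that $X^\gamma$ replaces $X'^\gamma$. Lemma \ref{lem:contraction} applies with $\delta=\|h\|_\infty/\epsilon$. For every $v$ and $\gamma$ it gives
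\begin{equation}\label{eq:exposure}
E\big[|s_v(X^\gamma)-s_v(X'^\gamma)|\mid X\big]\le\delta H\sum_j|b_{vj}|\le\delta HR .
\end{equation}
For $y,y'\le x$, assumption \ref{as:reg} gives
\[
|d_{vj}(x,y)-d_{vj}(x,y')|\le\widetilde w_{vj}\,|s_v(y)-s_v(y')|,\qquad\widetilde w_{vj}:=\frac{L|b_{vj}|}{\epsilon},\qquad\sum_j\widetilde w_{vj}\le\frac{LR}\epsilon .
\]

In the term of a path with $\ell$ edges, replace $X'^\gamma$ by $X^\gamma$ one factor at a time. Bound each unchanged edge factor by $w(X)$. Given $X$, the bounds $w(X)$ and $\widetilde w$ are constants, so \eqref{eq:exposure} controls the changed factor. Now sum over paths, starting from their last node. Each unchanged edge contributes at most $\kappa$, and a changed edge contributes at most $LR/\epsilon$. Therefore
\[
|\Psi(q)-\Psi(q-h)-\Lambda_q(h)|\le\delta HR\Big(\sum_{\ell=1}^{\tau-1}\ell\kappa^{\ell-1}\,\frac{LR}{\epsilon}\,\frac{\|h\|_\infty}{\epsilon}+\sum_{\ell=0}^{\tau-1}\kappa^\ell\,\frac{\|h\|_\Lip}{\epsilon}\Big).
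\]
Since $\sum_{\ell<\tau}\ell\kappa^{\ell-1}\le H^2$,
\begin{equation}\label{eq:oneside}
|\Psi(q)-\Psi(q-h)-\Lambda_q(h)|\le2LR^2\epsilon^{-3}H^3\|h\|_\infty\|h\|_\Lip .
\end{equation}
This step did not use the bound $q\le1-\epsilon$.

\paragraph{Perturbations of either sign.} Now let $h:=q'-q$ be arbitrary, and let $A:=H^3\|h\|_\infty\|h\|_\Lip$. If $\|h\|_\infty>\epsilon^2$, the remainder is at most $1+H/\epsilon\le2\epsilon^{-5}A$ by proposition \ref{prop:gradient}. So assume that $\eta:=\|h\|_\infty/\epsilon\le\epsilon$.

Fix $\lambda\in(0,1]$ and let $\bar q:=(1+\lambda\eta)q$. Then $\epsilon\le\bar q\le1$, and $\bar q$ satisfies assumption \ref{as:kappa} with the same $\kappa$. Its coefficients $a_r$ are $2L$-Lipschitz. For $0\le u\le\lambda$, the function $\bar q-(q+uh)=\lambda\eta q-uh$ is nonnegative. Its supremum norm is at most $2\lambda\|h\|_\infty/\epsilon$, and its Lipschitz norm is at most $2\lambda L\|h\|_\Lip/\epsilon$.

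Apply \eqref{eq:oneside} at $\bar q$. It shows that $\varphi(u):=\Psi(q+uh)$ is within $K'A\lambda^2$ of an affine function on $[0,\lambda]$, where $K':=16L^2R^2\epsilon^{-5}$. Hence
\[
\Big|\frac{\varphi(\lambda)-\varphi(0)}{\lambda}-\frac{\varphi(\lambda/2)-\varphi(0)}{\lambda/2}\Big|=\frac{|\varphi(\lambda)-2\varphi(\lambda/2)+\varphi(0)|}{\lambda}\le4K'A\lambda .
\]
Summing over $\lambda=1,1/2,1/4,\dots$ gives $|\varphi(1)-\varphi(0)-\varphi'(0)|\le8K'A$. By proposition \ref{prop:gradient}, $\varphi'(0)=\int h\,d\mu_q$. \qed

\section{Proof of the threshold theorem}

\subsection{Upper bounds}

Let $\widehat\theta$ be the average of the $NT$ residuals $Y(t,i)-q_0(C(t,i))$, truncated to $[0,\epsilon/2]$. Under $q_0+\theta$ and any design, the residuals minus $\theta$ are martingale differences. So $E|\widehat\theta-\theta|\le1/(2\sqrt{NT})$. We use the estimator $\Psi(q_0+\widehat\theta)$.

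The elasticity of $q_0+\theta$ is at most $e^*$. By \eqref{eq:kappa} and theorem \ref{thm:stability}(b), the error is at most $H|\widehat\theta-\theta|/\epsilon$. Here $H$ is bounded if $e^*<1$, and $H=\tau$ if $e^*=1$.

For (c), recall that the Kullback--Leibler divergence from $\mathrm{Ber}(p)$ to $\mathrm{Ber}(p')$ is at most $(p-p')^2/(p'(1-p'))$. By the chain rule, the divergence between the counterfactual laws at $\theta$ and $\theta'$ is at most $4N\tau(\theta-\theta')^2/\epsilon$. By Pinsker's inequality, the error is at most $\sqrt{2N\tau/\epsilon}\,|\widehat\theta-\theta|$. It is also at most $1$.

\subsection{Reduction to two points}

Let $0<\delta\le\epsilon/(4\sqrt{NT})$. Under any design, the divergence from the law of the trial at $\theta=\delta$ to its law at $\theta=0$ is at most $2NT\delta^2/\epsilon\le1/8$. Their total variation distance is therefore at most $1/2$. Le Cam's two-point bound gives, for every scenario,
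\begin{equation}\label{eq:lecam}
\mathcal R\ge\tfrac14\big(\Psi(q_0+\delta)-\Psi(q_0)\big).
\end{equation}
In case (a), the difference is at least $\delta$ by proposition \ref{prop:gradient}. This completes the proof of (a).

\subsection{A population held at a neutral equilibrium}

Fix $z$ and $s_1$ with $e(z,s_1)=1$, and let $x_1:=q_0(z,s_1)$. Give everybody the value $z$, start from $\bar Y(0)=\lfloor Nx_1\rfloor/N$, and use the exposure $s_1\bar Y(t-1)/x_1$ in round $t$. We drop the stars on counterfactual variables. Under $q_0+\theta$, given the past, $N\bar Y(t)$ is binomial with success probability
\[
p_t=M_1(\bar Y(t-1))+\theta,\qquad M_1(x):=q_0(z,s_1x/x_1).
\]
Note that $M_1(x_1)=x_1$ and $M_1'(x_1)=e(z,s_1)=1$.

\begin{lemma}\label{lem:neutral}
Let $1\le n\le N^{1/6}$, $0\le\theta\le\epsilon/(4\sqrt N)$ and $\varsigma:=\sqrt{n/N}$. Fix $\eta>0$. There is $c>0$ such that the following hold for all large $N$, uniformly in $n$ and $\theta$.
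\begin{enumerate}
\item[(i)] $\frac{d}{d\theta}E_\theta\bar Y(n)\ge n/2$.
\item[(ii)] Let $\chi:[0,1]\to[0,1]$ be nondecreasing, with $\chi(x_1+\varsigma)-\chi(x_1-\varsigma)\ge\eta$. If $n\theta\le\varsigma$, then $\frac d{d\theta}E_\theta\chi(\bar Y(n))\ge c\sqrt{Nn}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Limits are as $N\to\infty$ and are uniform in $n$ and $\theta$. Let $D_t:=\bar Y(t)-x_1$ and $\xi_t:=\bar Y(t)-p_t$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
D_t=D_{t-1}+\theta+\xi_t+O(D_{t-1}^2).
\end{equation}
Apply the Azuma--Hoeffding inequality to the individual outcomes. With probability at least $1-2n\exp(-2\log^2N)$, we have $\max_{t\le n}|\sum_{u\le t}\xi_u|\le\varsigma\log N$. On this event, induction in \eqref{eq:taylor} gives $|D_t|\le3n\log N/\sqrt N$ for $t\le n$ and large $N$. Indeed, under this bound the quadratic terms sum to
\[
O(n^3\log^2N/N)=O(\varsigma N^{-1/12}\log^2N)=o(\varsigma).
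\]
So on this event $\max_t|p_t-x_1|=o(1)$ and $(D_n-n\theta)/\varsigma=\zeta+o(1)$, where $\zeta:=\sum_{t\le n}\xi_t/\varsigma$. The complementary event is smaller than any power of $1/N$, and all these variables are polynomially bounded. The approximations therefore also hold in $L_2$.

Let $\sigma_1^2:=x_1(1-x_1)$. The conditional variance of $\xi_t/\varsigma$ is $p_t(1-p_t)/n$. Hence $E\zeta^2\to\sigma_1^2$, and $\zeta$ converges in law to $\mathcal N(0,\sigma_1^2)$ by the martingale central limit theorem. The score for $\theta$ in the first $n$ rounds is $\Sigma:=\sum_{t\le n}N\xi_t/(p_t(1-p_t))$. By orthogonality of martingale differences,
\[
E\Big(\frac{\Sigma}{\sqrt{Nn}}-\frac\zeta{\sigma_1^2}\Big)^2=\frac1n\sum_{t\le n}E\Big[p_t(1-p_t)\Big(\frac1{p_t(1-p_t)}-\frac1{\sigma_1^2}\Big)^2\Big]\to0 .
\]
The derivative of an expectation is the covariance with $\Sigma$. The derivative in (i) is thus $\varsigma\sqrt{Nn}\,(1+o(1))=n(1+o(1))$. The derivative in (ii) is
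\[
\sqrt{Nn}\,\big\{\sigma_1^{-2}\Cov(\chi(\bar Y(n)),D_n/\varsigma)+o(1)\big\}.
\]
Write this covariance as half the mean product of the differences between two independent copies. The product is nonnegative, since $\chi$ is nondecreasing. So the covariance is at least $2\eta\,P(D_n\ge\varsigma)P(D_n\le-\varsigma)$. As $0\le n\theta\le\varsigma$, both probabilities are at least $P(\mathcal N(0,\sigma_1^2)\ge2)-o(1)$.
\end{proof}

\paragraph{Lower bound in (b).} Use this scenario with $n=\tau$ and $\delta=\epsilon/(4\sqrt{NT})$. Integrate part (i) of the lemma over $[0,\delta]$ and apply \eqref{eq:lecam}.

\paragraph{The case where $e^*=1$ is not attained.} Build the same scenario at any point of elasticity $e_0<1$. Then \eqref{eq:taylor} holds with $e_0D_{t-1}$ in place of $D_{t-1}$. Fix $\tau$ and let $N\to\infty$, with $\theta\le\epsilon/(4\sqrt N)$. Since $M_1$ is Lipschitz, induction gives $ED_t^2=O(1/N)$, and then $ED_\tau=\theta\sum_{r<\tau}e_0^r+O(1/N)$. By \eqref{eq:lecam},
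\[
\liminf_{N\to\infty}\sqrt N\,\mathcal R(N,1,\tau)\ge\frac\epsilon{16}\sum_{r<\tau}e_0^r .
\]
Letting $e_0\uparrow1$ and $\tau\to\infty$ shows that $\sqrt{NT}\,\mathcal R$ is unbounded.

\subsection{Lower bound above the threshold}

We let errors accumulate at a neutral equilibrium, and then amplify them at an unstable one. Choose $z$ and $s_2$ with $e(z,s_2)>1$. Since $e(z,0)=0$, there is $s_1\in(0,s_2)$ with $e(z,s_1)=1$. Let $x_2:=q_0(z,s_2)$ and $M_2(x):=q_0(z,s_2x/x_2)$. Then $M_2(x_2)=x_2$ and $M_2'(x_2)>1$. Choose $\lambda>1$ and $\eta\in(0,\epsilon)$ such that $M_2'\ge\lambda^2$ on $[x_2-\eta,x_2+\eta]$.

Run the scenario of lemma \ref{lem:neutral} for $n:=\lceil\tau/2\rceil$ rounds. Put $\widetilde Y_0:=x_2\bar Y(n)/x_1$ and $\widetilde Y_t:=\bar Y(n+t)$ for $t\ge1$. In round $n+t+1$, give everybody the exposure $s_2\widetilde Y_t/x_2$. Under $q_0$, the success probability in that round is $M_2(\widetilde Y_t)$. Let $\chi(x)$ be the mean of $\bar Y(\tau)$ under $q_0$ when the second phase starts from $\bar Y(n)=x$. It is nondecreasing.

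Suppose that $\bar Y(n)=x_1+\varsigma$. Set $\eta_t:=\min(\eta,\lambda^t\epsilon\varsigma)$, so that $\widetilde Y_0\ge x_2+\eta_0$. If $\widetilde Y_t\ge x_2+\eta_t$, then
\[
M_2(\widetilde Y_t)\ge x_2+\lambda^2\eta_t\ge x_2+\eta_{t+1}+(\lambda^2-\lambda)\eta_t .
\]
Let $c':=2(\lambda^2-\lambda)^2$. By Hoeffding's inequality, the probability that $\widetilde Y_t<x_2+\eta_t$ for some $t\le\tau-n$ is at most
\[
\sum_{t<\tau}\exp(-c'N\eta_t^2)\le\sum_{t\ge0}\exp(-c'\epsilon^2\lambda^{2t}n)+\tau\exp(-c'\eta^2N).
\]
This tends to $0$ uniformly over $K_1\log N\le\tau\le N^{1/6}$. If $K_1$ is large enough, we also have $\eta_{\tau-n}=\eta$. So $\chi(x_1+\varsigma)\ge x_2+\eta/2$ for large $N$. The symmetric argument gives $\chi(x_1-\varsigma)\le x_2-\eta/2$.

Take $\delta:=\epsilon/(4\sqrt{N\max(T,\tau)})$, so that $n\delta\le\varsigma$. Raising the response during the second phase can only raise the final mean. Part (ii) of lemma \ref{lem:neutral} therefore gives
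\[
\Psi(q_0+\delta)-\Psi(q_0)\ge E_\delta\chi(\bar Y(n))-E_0\chi(\bar Y(n))\ge c\sqrt{Nn}\,\delta\gtrsim\min(1,\sqrt{\tau/T}).
\]
With \eqref{eq:lecam}, this proves (c). All cases of the equivalence in theorem \ref{thm:threshold} are now covered. \qed

\section{Proof of the invariance principle}

We use the following martingale limit theorem \citep{helland1982}. Let $(\xi_k)$ be a square integrable martingale difference array. Let $k(x)$, $x\in[0,1]$, be stopping times, nondecreasing and right-continuous in $x$. Suppose that for all $x$ and $\eta>0$, in probability,
\[
\sum_{k\le k(x)}E[\xi_k^2\mid\mathcal G_{k-1}]\to x,\qquad\sum_{k\le k(x)}E[\xi_k^2\Ind\{|\xi_k|>\eta\}\mid\mathcal G_{k-1}]\to0 .
\]
Then $x\mapsto\sum_{k\le k(x)}\xi_k$ converges weakly to a standard Wiener process.

The definitions give $\widehat\sigma_t^2=\sum_i\omega(t,i)^2\widehat v(C(t,i))$. If $G_t$ is singular, set $\omega(t,i):=1/N$ and define $\widehat\sigma_t$ by this formula. This keeps the weights $\mathcal F_t$-measurable, and matters only on an event of vanishing probability.

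\paragraph{Bias.} We have $\widehat\psi_t-\Psi(q_0)=\sum_i\omega(t,i)\{Y(t,i)-q_0(C(t,i))\}+\beta_t-\beta'$, where
\[
\beta_t:=\sum_i\omega(t,i)q_0(C(t,i))-\int q_0\,d\mu_{\widehat q},\qquad
\beta':=\Psi(q_0)-\Psi(\widehat q)-\int(q_0-\widehat q)\,d\mu_{\widehat q}.
\]
Theorem \ref{thm:remainder}, applied at $\widehat q\in\mathcal Q$, and assumption \ref{as:rates} give $\beta'=o_P((NT)^{-1/2})$.

By construction, $\sum_i\omega(t,i)\phi(C(t,i))=\phi^*$. The constants lie in the span of $\phi$, and $\widehat v\ge\epsilon/2$. So proposition \ref{prop:gradient} and the Cauchy--Schwarz inequality give
\[
1\le\mu_{\widehat q}(\mathcal C)=\sum_i\omega(t,i)\le\sum_i|\omega(t,i)|\le\sqrt{2N/\epsilon}\ \widehat\sigma_t .
\]
Subtracting $\vartheta^\top\phi$ from $q_0$ does not change $\beta_t$. Hence
\[
\frac1{\sqrt T}\sum_{t\le T}\frac{|\beta_t|+|\beta'|}{\widehat\sigma_t}\le\sqrt{\frac{2NT}\epsilon}\Big(2\inf_\vartheta\|q_0-\vartheta^\top\phi\|_\infty+|\beta'|\Big)=o_P(1).
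\]

\paragraph{Martingale term.} Number the pairs $(t,i)$ in lexicographic order. Let $\mathcal G_{k-1}$ contain everything observed before the $k$-th outcome, including all contexts of its round. For the $k$-th pair, define
\[
\xi_k:=\frac{\omega(t,i)\{Y(t,i)-q_0(C(t,i))\}}{\sqrt T\,\widehat\sigma_t},\qquad\pi_k:=\frac{\omega(t,i)^2\,\widehat v(C(t,i))}{T\widehat\sigma_t^2}.
\]
The $\xi_k$ are martingale differences. The $\pi_k$ are predictable and sum to $1/T$ in each round. By the Cauchy--Schwarz inequality, $T\pi_k$ is at most the leverage of $(t,i)$. So $\max_k\pi_k=o_P(1)$ by assumption \ref{as:lev}.

Let $k(x):=\max\{k\le NT:\pi_1+\dots+\pi_k\le x\}$, which is a stopping time, and let $\mathbb M(x):=\sum_{k\le k(x)}\xi_k$. Uniformly in $k$,
\[
E[\xi_k^2\mid\mathcal G_{k-1}]=\pi_k\{1+O(\|\widehat q-q_0\|_\infty)\}=\pi_k(1+o_P(1)),\qquad\xi_k^2\le2\pi_k/\epsilon .
\]
The first relation gives the variance condition and the second gives the Lindeberg condition. Thus $\mathbb M$ converges weakly to $W$. Finally, $\mathbb M(t/T)$ is the sum of the $\xi_k$ over the first $t$ rounds, because $\xi_k=0$ whenever $\pi_k=0$. Together with the bias bound, this proves theorem \ref{thm:wip}. \qed

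\section{Proofs for the stopping rules and optimal strategies}

\begin{proof}[Proof of theorem \ref{thm:cs}]
The trial can be generated by reading the outcomes at successive visits to each context $c$ from an i.i.d.\ $\mathrm{Ber}(q_0(c))$ sequence. Apply Hoeffding's inequality to the first $n$ terms of each sequence, at level $\alpha/(|\mathcal C|n(n+1))$. A union bound shows that, with probability at least $1-\alpha$,
\begin{equation}\label{eq:band}
\|\widehat q_t-q_0\|_\infty\le r_t\quad\text{for all }t.
\end{equation}
This event does not involve the scenario. Theorem \ref{thm:stability}(b) concludes the proof.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:feedback}]
We first show that $V(q')\le V(q)$ if $q'\le q$ and one of them is nondecreasing. Take any strategy for the world $q$. A controller in the world $q'$ can imitate it as follows. After seeing an outcome whose success probability was $p$, she draws $U$ uniformly from $(0,p]$ if the outcome is $1$, and from $(p,1]$ otherwise. Given the past, the variables so drawn in a round are independent uniforms. She feeds them into \eqref{eq:sem} to simulate the world $q$, and makes the choices that the given strategy makes in that simulation.

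Her choices are admissible and have the same expected cost as those of the given strategy. Both worlds receive the same choices and the same uniforms. By induction, the real outcomes are at most the simulated ones. This proves the claim.

On the event \eqref{eq:band},
\[
q_0-2r_t\le\widehat q_t-r_t\le q_0\le\widehat q_t+r_t\le q_0+2r_t .
\]
Each consecutive pair contains a nondecreasing function. This gives the coverage and the bound on the length.

The function $\theta\mapsto V(q_0+\theta)$ is nondecreasing. Its total increase is $V(1)-V(0)=1$, since the constant responses $0$ and $1$ make the outcomes deterministic. By Fubini's theorem, $\int\Omega(q_0+\theta,r)\,d\theta=4r$. Markov's inequality gives the last claim.
\end{proof}

\end{document}
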